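# A short proof of convergence for the E-step of the Neighborhood EM algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The E-step of the Neighborhood EM algorithm maximizes a spatially penalized criterion by a fixed point iteration, the mixture parameters being held fixed. Ambroise and Govaert (1998) proved that this iteration converges to its unique fixed point, which is the maximizer, when the penalty coefficient is less than the reciprocal of the largest number of neighbors. We derive the whole theorem from one estimate, obtained by differentiating the criterion once along a line segment. The proof needs no Lagrange multipliers, Hessian, Jacobian or fixed point theorem.

*Keywords:* EM algorithm; Spatial clustering; Mean-field iteration; Fixed point

## 1. Introduction

Spatial clustering looks for groups of similar observations while favoring the same label at neighboring sites. The Neighborhood EM algorithm (NEM) of Ambroise et al. (1996) does this by adding a reward for agreement, weighted by a coefficient $\beta$, to the criterion of the EM algorithm (Dempster et al., 1977). The E-step must then be solved iteratively. The main theorem of Ambroise and Govaert (1998) states that this iteration converges to the unique maximizer if $\beta<1/V_{\max}$, where $V_{\max}$ is the largest number of neighbors of a site.

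Earlier proofs of this result and of its close relatives are of three kinds:

- The *original proof* shows that the criterion is concave by applying Gerschgorin's theorem to its Hessian, and identifies the maximizer through the Kuhn–Tucker conditions. It then bounds the Jacobian of the iteration and applies the contraction theorem.
- With *two classes*, the iteration is the mean-field iteration of an Ising model. Jain et al. (2018) combine a contraction estimate for the hyperbolic tangent with the fact that the optimum solves the mean-field equations.
- With *any number of classes*, one can use Lipschitz bounds for the softmax function (Gao and Pavel, 2017; Nair, 2025). The closest work is that of Wang (2026), whose results on products of simplices contain the theorem, with a better constant. Convergence is obtained by bounding the softmax Jacobian, integrating it and applying Banach's theorem. Optimality is obtained from the Hessian of the entropy, strict concavity and the stationarity conditions at an interior maximizer.

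Each of these proofs has two tasks: to show that the iteration map is a contraction, and to relate its fixed point to the criterion. We replace both by a single step. Starting from a maximizer, we move toward the output of one iteration and note that the criterion cannot increase. This bounds the distance from that output to the maximizer, and every assertion of the theorem follows from the bound.

Testing optimality against a well-chosen feasible point is a classical device in the theory of variational inequalities (Lions and Stampacchia, 1967). Segments ending at a mean-field update also occur in the Frank–Wolfe interpretation of Lê-Huu and Alahari (2021), where they define the steps of an algorithm. What we contribute is the proof obtained by starting such a segment at the maximizer. The convergence conditions themselves are known.

Section 2 defines the criterion and the iteration. Section 3 contains the complete proof. Section 4, which is not needed for that proof, recovers Wang's constant for NEM by the same argument and applies it to images.

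## 2. Gaussian mixtures and spatial clustering

### 2.1. The penalized criterion

Observations $x_1,\dots,x_N$ are modeled by a mixture of $K$ Gaussian densities $f_k(\cdot\,|\theta_k)$ with proportions $p_k>0$. These parameters are fixed during the E-step, and they enter only through the positive numbers

$$a_{ik}=p_kf_k(x_i|\theta_k).$$

The neighborhood matrix $V=(v_{ij})$ is symmetric, with $v_{ij}=1$ if $i$ and $j$ are distinct neighboring sites and $v_{ij}=0$ otherwise. We put $V_{\max}=\max_i\sum_jv_{ij}$.

Let $\mathcal C$ be the set of nonnegative $N\times K$ matrices whose rows sum to 1. A *classification matrix* is an element of $\mathcal C$ with no zero column. For $N\times K$ matrices we write $\langle b,c\rangle=\sum_{i,k}b_{ik}c_{ik}$ and $\|c\|=\langle c,c\rangle^{1/2}$. Logarithms are taken entrywise, with $0\log0=0$.

For $\beta\ge0$, NEM maximizes the criterion of Hathaway (1986) plus a spatial term:

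$$U(c)=\langle\log a-\log c,\;c\rangle+\frac\beta2\langle Vc,c\rangle. \tag{1}$$

### 2.2. The fixed point iteration

Starting from $c^0\in\mathcal C$, the E-step computes $c^{m+1}=F(c^m)$, where

$$F(b)_{ik}=\frac{a_{ik}\exp\{\beta(Vb)_{ik}\}}{\sum_l a_{il}\exp\{\beta(Vb)_{il}\}}. \tag{2}$$

The matrix $F(b)$ belongs to $\mathcal C$ and has positive entries, so it is a classification matrix.

## 3. Convergence of the estimation step

**Theorem 1** (Ambroise and Govaert, 1998). *If $\beta V_{\max}<1$, then $F$ has a unique fixed point $c^+$, and $c^+$ is the unique maximizer of $U$ among classification matrices. For every $c^0\in\mathcal C$, the sequence $c^{m+1}=F(c^m)$ converges to $c^+$, with*

$$\|c^m-c^+\|\le(\beta V_{\max})^m\,\|c^0-c^+\|.$$

**Proof.** The continuous function $U$ attains its maximum on the compact set $\mathcal C$. Let $c^+$ be any maximizer. We show that

$$\|F(b)-c^+\|\le\beta V_{\max}\,\|b-c^+\|\qquad\text{for all }b\in\mathcal C. \tag{3}$$

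Put $y=F(b)$, $d=y-c^+$ and $u_t=c^++td\in\mathcal C$ for $0\le t\le1$. The entries of $u_t$ are positive when $t>0$. The rows of $d$ sum to zero, and by (2) the matrix $\log a+\beta Vb-\log y$ is constant along each row. Hence, for $0<t<1$,

$$\frac{\mathrm d}{\mathrm dt}U(u_t)=\langle\log a-\log u_t+\beta Vu_t,\;d\rangle=\langle\log y-\log u_t,\;d\rangle-\beta\langle V(b-u_t),\;d\rangle. \tag{4}$$

Since $y-u_t=(1-t)d$ and the logarithm has slope at least 1 on $(0,1]$, the first term on the right is at least $(1-t)\|d\|^2$. For the second term, the Cauchy–Schwarz inequality gives, for any matrix $w$,

$$\langle Vw,d\rangle\le\Big(\sum_{i,j,k}v_{ij}w_{jk}^2\Big)^{1/2}\Big(\sum_{i,j,k}v_{ij}d_{ik}^2\Big)^{1/2}\le V_{\max}\|w\|\,\|d\|. \tag{5}$$

Therefore

$$\frac{\mathrm d}{\mathrm dt}U(u_t)\ge\|d\|\,\Big((1-t)\|d\|-\beta V_{\max}\|b-u_t\|\Big). \tag{6}$$

If (3) failed, the right side of (6) would be positive at $t=0$, and so for all small $t$. Then $U(u_t)>U(c^+)$ for small $t>0$, a contradiction. This proves (3).

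Taking $b=c^+$ in (3) shows that every maximizer over $\mathcal C$ is a fixed point, and hence a classification matrix. Iterating (3) gives the stated bound, so every sequence of iterates converges to $c^+$. In particular there is no other fixed point, and therefore no other maximizer. □

## 4. An application to image grids

For an image with four neighbors per pixel, Theorem 1 requires $\beta<0.25$, whereas Ambroise and Govaert (1998) also report good segmentations at $\beta=0.5$. The sharper condition below is the specialization to NEM of the results of Wang (2026). Let $\rho$ be the spectral norm of $V$; by (5), $\rho\le V_{\max}$.

**Theorem 2.** *If $\beta\rho<2$, the conclusions of Theorem 1 hold with $\beta\rho/2$ in place of $\beta V_{\max}$.*

**Proof.** Only the two bounds applied to (4) change. In (5) we replace $V_{\max}$ by $\rho$. For the first term of (4) we use the entropy curvature inequality that also underlies Wang's constant: for each $i$ and $0<s\le1$,

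$$\sum_k\frac{d_{ik}^2}{(u_s)_{ik}}\ge\Big(\sum_k|d_{ik}|\Big)^2\ge2\sum_kd_{ik}^2.$$

The first inequality is Cauchy–Schwarz, since the rows of $u_s$ sum to 1. The second holds because $\sum_l d_{il}=0$ implies $|d_{ik}|\le\frac12\sum_l|d_{il}|$. Thus

$$\langle\log y-\log u_t,\;d\rangle=\int_t^1\sum_{i,k}\frac{d_{ik}^2}{(u_s)_{ik}}\,\mathrm ds\ge2(1-t)\|d\|^2.$$

The right side of (6) becomes $\|d\|\big(2(1-t)\|d\|-\beta\rho\|b-u_t\|\big)$, and the rest of the proof is unchanged. □

Consider an $n\times n$ four-neighbor grid without wrap-around at the borders. The eigenvalues of $V$ are $2\cos\frac{j\pi}{n+1}+2\cos\frac{l\pi}{n+1}$ for $1\le j,l\le n$, so $\rho<4$. The E-step on such an image therefore converges for every $0\le\beta\le0.5$, whatever the data and the number of classes. At $\beta=0.5$ the guaranteed factor is $\cos\frac{\pi}{n+1}$, which is close to 1 for large images.

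## 5. Concluding remarks

The proof of Theorem 1 uses the existence of a maximum on a compact set, the mean value theorem in one variable and the Cauchy–Schwarz inequality. It never has to establish that $U$ is concave or that $F$ contracts the distance between two arbitrary points. A maximizer on the boundary of $\mathcal C$ needs no separate treatment, because the derivative is taken only at $t>0$.

The argument relies on the symmetry of $V$, which holds in NEM. For nonsymmetric interactions, the contraction approach of Wang (2026) remains the appropriate tool. Like the original theorem, our statements concern the iteration within one E-step, and not the sequence of mixture parameters produced by alternating E-steps and M-steps.
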